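# Stein Point MCMC Can Square the Relaxation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Point Markov chain Monte Carlo (SP-MCMC) approximates a distribution by repeatedly adding the state of a Markov chain that gives the smallest kernel Stein discrepancy. This paper shows that such greedy selection can be quadratically slower than the chain itself. We construct smooth two-well targets on the line, with Gaussian tails, for which random walk Metropolis has relaxation time of order $\tau$. The chain recovers the weights of the wells from order $\tau$ states, and a minimiser of the discrepancy recovers them from order $\tau\log\tau$ points. Greedy selection with the standard inverse multiquadric kernel gives the wrong weights at every sample size between $\log^4\tau$ and a multiple of $\tau^2$, and the order $\tau^2$ is sharp. This holds for global search, for any number $m\ge2$ of independent candidates, and for chains of length at least $\tau\log^4\tau$ under any restart criterion. For chains of length at most $\tau/\log\tau$, on a variant of the target with exponential tails, restarting at the most influential point corrupts the weights of an exact initial sample for order $\tau^2$ iterations.

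## 1. Introduction

The problem studied here is how many points $x_1,\dots,x_n$ an algorithm must select before their empirical measure gives each mode of a target $P$ its correct mass. For Markov chain Monte Carlo (MCMC), a multiple of the relaxation time, meaning the inverse spectral gap, is enough.

The Stein Points of Chen et al. (2018) are instead chosen by greedy minimisation of a kernel Stein discrepancy (KSD). In SP-MCMC (Chen et al., 2019), each minimisation is restricted to $m$ states of a Markov chain. Its authors bounded the mean squared KSD by $C\log(n\wedge m)/(n\wedge m)$ for independent draws and for suitable Langevin chains. They also proposed a restart criterion, `INFL`, intended to move the search towards under-represented modes. Three lines of work bear on how far these guarantees can be strengthened:

- **Upper bounds.** Riabiz et al. (2022), Teymur et al. (2021) and Pronzato (2021) analysed related greedy algorithms and obtained bounds of Monte Carlo order, up to logarithms. Teymur et al. also gave empirical evidence that myopic selection is inefficient. Li et al. (2024) obtained faster rates by adding a non-greedy compression step.

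- **Blindness to mixing proportions.** Stein discrepancies are insensitive to the weights of well-separated modes (Gorham et al., 2019; Wenliang and Kanagawa, 2020). Koehler et al. (2023) related the analogous weakness of score matching to isoperimetry. The closest work to ours is Bénard et al. (2023). For two distant, compactly supported components of comparable KSD, they showed that the KSD-optimal mixture has weights near $1/2$, whatever the true weights. They also showed that the diagonal of the Stein kernel favours points of small score in small samples. These theorems concern the discrepancy, and do not determine when a greedy sequence recovers.

- **Lower bounds for herding.** Bach et al. (2012) showed that the usual condition for fast convergence of kernel herding fails in infinite dimension. Grünewälder (2022) built a kernel and an initialisation for which the fast rate fails.

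We construct a family of targets, indexed by a parameter $\tau$, on which the recovery time of greedy selection can be determined up to constants. The contributions are as follows.

- On this family, random walk Metropolis has relaxation time of order $\tau$. Any point set of near-minimal KSD has the right weights once $n\gg\tau\log\tau$. Blindness of the discrepancy therefore costs at most a logarithm.

- Greedy selection has the wrong weights for $\log^4\tau\le n\le c\tau^2$, and recovers on the scale $\tau^2$. This holds for global search, for $m\ge2$ independent candidates, and for chains of length $m\ge\tau\log^4\tau$. With global search or long chains, a well that holds 99% of the mass can receive at most 1% of the points in expectation.

- For chains of length $m\le\tau/\log\tau$, `INFL` can give a sixth of the points to a well of arbitrarily small mass for order $\tau^2$ iterations. This result uses an exact initial sample and a target with exponential tails.

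Section 2 fixes notation and Section 3 constructs the targets. The results are stated in Section 4 and their limitations are discussed in Section 5. All proofs are in Appendix A.

## 2. Background

### 2.1 Kernel Stein Discrepancy

Let $P$ have a positive density $p$ on $\mathbb R$, with score $s=(\log p)'$. Unless stated otherwise, the base kernel is the inverse multiquadric $k(x,y)=\psi(x-y)$, where $\psi(t)=(1+t^2)^{-1/2}$. Its reproducing kernel Hilbert space is $\mathcal K$, with norm $\|\cdot\|$.

Let $\mathcal Ag=g'+sg$, and define $\Phi(x)\in\mathcal K$ by $\langle g,\Phi(x)\rangle=\mathcal Ag(x)$. The Stein kernel and its diagonal are
$$
\begin{aligned}
k_0(x,y)&=\langle\Phi(x),\Phi(y)\rangle=\psi(x-y)s(x)s(y)+\psi'(x-y)(s(y)-s(x))-\psi''(x-y),\\
\kappa(x)&=k_0(x,x)=1+s(x)^2 .
\end{aligned}\tag{1}
$$
The KSD of a probability measure $\mu$ is $D(\mu)=\|\int\Phi\,d\mu\|$ (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). For our targets, integration by parts gives $D(P)=0$. We write $\mu f=\int f\,d\mu$.

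Two facts about $\mathcal K$ will be used. The reproducing property gives $|g|,|g'|\le\|g\|$ and $|g''|\le3\|g\|$, so
$$
|(\mathcal Ag)'|\le(3+|s|+|s'|)\,\|g\|. \tag{2}
$$
Also, $\hat\psi(\omega)=2\int_0^\infty e^{-|\omega|\cosh u}du\ge e^{-2|\omega|}$. By Plancherel's theorem, a real function $g$ that extends analytically to the strip $|\mathrm{Im}\,z|\le1$ lies in $\mathcal K$ whenever the right side below is finite, and
$$
\|g\|^2\le C\sup_{|t|\le1}\int|g(x+it)|^2dx. \tag{3}
$$

### 2.2 Stein Points and SP-MCMC

Let $\mu_n$ be the empirical measure of $x_1,\dots,x_n$, and put
$$
S_j=\sum_{i\le j}\Phi(x_i),\qquad a_j=\|S_j\|^2=j^2D(\mu_j)^2,\qquad F_j(x)=\kappa(x)+2\langle S_{j-1},\Phi(x)\rangle .
$$
Greedy selection takes $x_j$ to minimise $F_j$ over a set of candidates. The cost of this step is $v_j=F_j(x_j)=a_j-a_{j-1}$.

Let $Q$ be the random walk Metropolis (RWM) kernel for $P$ with $\mathcal N(0,1)$ increments. We consider three choices of candidates.

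- `GLOBAL`: all of $\mathbb R$. This is the greedy algorithm of Chen et al. (2018).
- `IID`: $m\ge2$ fresh independent draws from $P$. This is the setting of Theorem 1 of Chen et al. (2019).
- `CHAIN`: $m$ successive states of $Q$, beginning with a restart point $z_j\in\{x_1,\dots,x_{j-1}\}$. This is SP-MCMC.

The number $m$ is the same at each iteration. The restart point may be chosen by any rule based on the past, possibly at random. The criteria of Chen et al. (2019) take the latest point (`LAST`), a uniformly random point (`RAND`), or a point $z$ that maximises $\|S_{j-1}-\Phi(z)\|$ (`INFL`).

## 3. Methodology

Section 3.1 defines the targets. Section 3.2 records the properties that obstruct greedy selection.

### 3.1 A Family of Two-Well Targets

Fix a weight $w\in(0,1)$ and a sharpness $\lambda\ge10$. Choose smooth functions $\sigma_\pm$, and probability densities $q_\pm$ with $(\log q_\pm)'=\sigma_\pm$, such that:

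1. $\sigma_\pm(y)=1$ for $y\le0$, and $\sigma_\pm(y)=-y$ for $y\ge1$.
2. On $[0,1]$ we have $|\sigma_-|\le1$ and $|\sigma_+|\le2\lambda$.
3. $\sigma_+=\lambda$ on a closed interval $E_0\subset[0,2/3]$ whose mass $q_+(E_0)$ is at least $5/8$.

To see that $\sigma_+$ exists, first let it equal $\lambda$ on $(0,2/3)$ and $-2\lambda$ on $(2/3,1)$. With $h=(e^{2\lambda/3}-1)/\lambda$, the interval $(0,2/3)$ then has mass at least $h/(2+3h/2)>5/8$. Now smooth the three jumps on sufficiently short subintervals of $[0,1]$.

For $y\le0$ we have $q_\pm(y)=c_\pm e^y$. Put $w_+=w$ and $w_-=1-w$. For large $\tau$ let $L_\pm=\log(\tau w_\pm c_\pm)$, and define $P=P_\tau$ by
$$
p(x)=Z^{-1}\,(1+e^{-2|x|})\,w_\pm\, q_\pm(|x|-L_\pm)\qquad(\pm x\ge0), \tag{4}
$$
where $Z$ is the normalising constant. On the barrier $[-L_-,L_+]$ this is $p(x)=2\cosh(x)/(Z\tau)$. The score is
$$
s(x)=\tanh x\pm\big(\sigma_\pm(|x|-L_\pm)-1\big)\qquad(\pm x\ge0). \tag{5}
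$$

The left well is broad. The right well has a sharp, skewed peak on $I=L_++[0,1]$, and most of its mass lies on the rising side $E=L_++E_0$. The quantity of interest is the fraction of points in the right well,
$$
\rho_n=\mu_n((0,\infty)).
$$

Throughout, $\ell=\log\tau$, and $\tau$ is assumed to be large. The positive constants $c,C$ may change from line to line. They may depend on $w$, $\lambda$ and $\sigma_\pm$, but not on $\tau$, $n$, $m$ or the restart rule. Terms $o(1)$ tend to zero as $\tau\to\infty$, uniformly in $n$, $m$ and the restart rule.

### 3.2 The Obstruction

Let $\chi_\pm(x)=(1\pm\tanh x)/2$ and $dP_\pm=\chi_\pm\,dP/P\chi_\pm$. With $\bar w=P\chi_+$, we have $P=\bar wP_++(1-\bar w)P_-$.

**Lemma 1 (Properties of the Target).**

*(a) The density $p$ is smooth and distantly dissipative, with $|s'|\le C$, $Pe^{\kappa/4}\le C$ and $p(x)\le C\cosh(x)/\tau$. Both $\bar w$ and $P((0,\infty))$ tend to $w$, and $P(E)\to w\,q_+(E_0)$.*

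*(b) We have $D(P_\pm)\le C/\tau$, $\;P_-\kappa\le4$, and $\frac53\lambda^2+\frac12\le P_+\kappa\le5\lambda^2$.*

*(c) We have $k_0\ge\lambda^2/2$ on $E\times E$.*

For global search, these properties combine as follows. By (b), the broad well offers a step of bounded cost as long as $\|S_j\|\ll\tau$, and this lasts for order $\tau^2$ iterations. The costs have a non-negative sum, so few of them can be very negative.

By (c), however, two visits to $E$ in quick succession require a cost of size comparable to $\lambda^2$. The algorithm must therefore alternate between $E$ and the rest of the peak. Alternation cannot give $E$ its share of at least $5/8$, so the peak receives almost no points.

## 4. Theoretical Results

We begin with the simplest form of the obstruction, which holds for any kernel on any space.

**Theorem 1 (Forced Alternation).** *Let $k_0(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a positive definite kernel, and suppose that $x_j$ is a global minimiser of $F_j$ for every $j\ge1$. Suppose that a probability measure $\nu$ satisfies $D(\nu)\le\varepsilon$ and $\nu\kappa\le b$. If $k_0\ge M>0$ on $E\times E$ for some set $E$, then*
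$$
\mu_n(E)\le\frac12+\frac b{2M}+\frac1{2n}\qquad\text{for all }n\le\frac b{8\varepsilon^2}.
$$

**Remark 1 (Pre-conditioning).** Replace $k$ by $\psi((x-y)/\sqrt\Lambda)$ with $\Lambda\ge1$. The proofs of $D(P_-)\le C/\tau$, $P_-\kappa\le4$ and Lemma 1(c) are unchanged, as are their constants. Take $w=0.97$ and $\lambda=10$. Then $P(E)>0.6$, while Stein Points satisfy $\mu_n(E)\le0.54+1/(2n)$ for all $n\le c\tau^2$. This includes taking $\Lambda$ to be the variance of $P$.

The next result gives the two benchmarks against which greedy selection is measured.

**Theorem 2 (MCMC and Near-Optimal Point Sets).** *Let $P$ be the target (4).*

*(a) The relaxation time of $Q$ lies between $c\tau$ and $C\tau$. The first $n$ states of $Q$, started in $I$ or in $[-L_--1,-L_-]$, satisfy*
$$
\mathbb E|\rho_n-w|\le C\sqrt{\tau/n}+o(1).
$$

*(b) Uniformly over all point sets,*
$$
|\rho_n-w|\le C\tau D(\mu_n)+o(1).
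$$
*For every $n$ there is an $n$-point set with $D(\mu_n)\le C\log(n\tau)/n$.*

Our main result shows that greedy selection is quadratically slower than both benchmarks, up to the logarithm in (b).

**Theorem 3 (Squared Relaxation Time).** *There is an absolute constant $A$ with the following property. Let $w,\eta\in(0,1)$, let $\lambda$ be sufficiently large in terms of $\eta$, and let $P$ be the target (4). Start from any $x_1\in[-L_--1,L_++1]$. Use `GLOBAL`, or `IID` with any $m\ge2$, or `CHAIN` with $m\ge\tau\ell^4$ and any restart rule.*

*(a) There is $c>0$ such that, for all large $\tau$ and all $\ell^4\le n\le c\tau^2$,*
$$
\mathbb E\rho_n\le\begin{cases}\eta&\text{for GLOBAL and CHAIN},\\[2pt] \eta+A\,(m\,w^{m+1})^{1/2}&\text{for IID}.\end{cases}
$$

*(b) For every $n$, with $n\le\tau^2\ell$ in the case of `CHAIN`,*
$$
\mathbb E|\rho_n-w|\le C\tau/\sqrt n+o(1).
$$

Taking $w=0.99$ and $\eta=0.01$ gives the example in the introduction. In the `CHAIN` case, each individual chain is longer than the relaxation time, so the error is caused by the selection step.

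A single family also covers all three searches and every $m\ge2$ at once. Take $w\le1/2$ with $A\sqrt{2w}\le1/4$, and put $\eta=w/4$. Since $mw^{m+1}\le2w^3$, part (a) gives $\mathbb E\rho_n\le w/2$. Combining this with Theorem 2(b) proves the following.

**Corollary 1 (A Plateau in the KSD).** *For these parameters and each search in Theorem 3, there are $c,c'>0$ such that $\mathbb ED(\mu_n)\ge c'/\tau$ whenever $\ell^4\le n\le c\tau^2$.*

At $n=\lfloor c\tau^2\rfloor$, the mean squared KSD is therefore at least a multiple of $1/n$, although a squared KSD of $O(n^{-2}\log^2n)$ is attainable. The exponential moment of $\kappa$ assumed in Theorem 1 of Chen et al. (2019) is bounded uniformly over our family. For $m\ge n$, no bound that is uniform over such targets can improve on theirs by more than its logarithm. The target here depends on $n$, so this is not a statement about the eventual rate for a fixed target.

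The last result concerns short chains, such as the length $m=5$ used in experiments by Chen et al. (2019). Here `INFL` makes the opposite error and over-populates the sharp well.

**Theorem 4 (INFL with Short Chains).** *Let $w\in(0,1)$ and $\lambda\ge10$. Modify the target by taking $\sigma_\pm=-1$ on $[1,\infty)$. Let the first $\lceil\tau\ell^2\rceil$ points be independent draws from $P$, and continue with `CHAIN`, using `INFL` and $m\le\tau/\ell$. Then there is $c>0$ such that, for all large $\tau$,*
$$
\mathbb E\rho_n\ge\tfrac16\qquad\text{for all }\tau\ell^3\le n\le c\tau^2 .
$$

The bound $1/6$ does not depend on the true weight $w$, which may be arbitrarily small.

## 5. Conclusion

A barrier of height $\log\tau$ delays RWM by order $\tau$ steps, and can delay greedy KSD minimisation by order $\tau^2$ points. In our examples the second factor of $\tau$ comes from greedy selection. It remains when the search is exact, and it disappears, up to a logarithm, when all the points are optimised together.

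The examples are one-dimensional, use a skewed peak, and have constants that we have not optimised. We do not claim the same behaviour for every multimodal target. For short chains, we have not treated `LAST`, `RAND`, or `INFL` started from a single point. It would also be useful to know how much look-ahead, in the sense of Teymur et al. (2021), removes the obstruction.

## A. Supplementary Material

Section A.1 proves Lemma 1, and Sections A.2 to A.5 prove the four theorems in order. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

### A.1 Proof of Lemma 1

**(a)** Smoothness and $|s'|\le C$ follow from (5). For each $\tau$ the function $s(x)+x$ is bounded, which implies distant dissipativity. The bounds on $Pe^{\kappa/4}$ and $p$ follow from the Gaussian right tails of $q_\pm$ and from $q_\pm(y)\le Ce^y$. Dominated convergence in the variable $y=|x|-L_\pm$ gives $Z\to1$ and the stated limits.

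**(b)** For $\|g\|\le1$, integration by parts gives
$$
\Big|\int\chi_\pm\,\mathcal Ag\,dP\Big|=\Big|\int g\,\chi_\pm'\,dP\Big|\le\frac12\int p(x)\,\mathrm{sech}^2x\,dx\le\frac C\tau .
$$
Hence $D(P_\pm)\le C/\tau$.

By dominated convergence, $P_\pm\kappa\to1+\int\sigma_\pm^2q_\pm$. A standard normal variable conditioned to exceed $1$ has second moment less than $3$. Therefore $\int\sigma_-^2q_-<3$ and $\int\sigma_+^2q_+\le4\lambda^2$.

For the lower bound, put $\beta=q_+(E_0)\ge5/8$. Since $\int\sigma_+q_+=0$, the integral of $\sigma_+q_+$ outside $E_0$ is $-\lambda\beta$. The Cauchy–Schwarz inequality gives
$$
\int\sigma_+^2q_+\ge\lambda^2\beta+\frac{\lambda^2\beta^2}{1-\beta}=\frac{\lambda^2\beta}{1-\beta}\ge\frac53\lambda^2 .
$$

**(c)** On $E$ we have $\lambda-1\le s\le\lambda$. Since $|\psi'|,|\psi''|\le1$, formula (1) gives $k_0\ge\psi(2/3)(\lambda-1)^2-2\ge\lambda^2/2$. ∎

### A.2 Proof of Theorem 1

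As in the upper bounds of Chen et al. (2018, 2019), we compare a minimum with an average:
$$
v_j\le\nu F_j\le b+2\varepsilon\sqrt{a_{j-1}} .
$$
Since $2\varepsilon\sqrt{2bn}\le b$, induction gives $v_j\le2b$ and $a_j\le2bj$ for all $j\le n$. The numbers $2b-v_j$ are thus non-negative, and their sum is $2bn-a_n\le2bn$.

If $x_{j-1},x_j\in E$, then
$$
2b\ge v_j=F_{j-1}(x_j)+2k_0(x_{j-1},x_j)\ge v_{j-1}+2M .
$$
So $2b-v_{j-1}\ge2M$, and there are at most $bn/M$ such indices $j$. A sequence of length $n$ with $N$ terms in $E$ has at least $2N-n-1$ such indices. The result follows. ∎

### A.3 Proof of Theorem 2

We first study the Markov chain. Let $\varphi$ be the standard normal density.

**Lemma 2 (Mixing of RWM).**

*(a) The operator $Q$ is positive semidefinite on $L^2(P)$, with spectral gap between $c/\tau$ and $C/\tau$.*

*(b) For all $z$ and $t$, we have $Q^t(z,\cdot)\le\delta_z+CP/p(z)$ and $\|Q^t(z,\cdot)-P\|_{\mathrm{TV}}\le Cp(z)^{-1/2}e^{-ct/\tau}$.*

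*(c) There is an integer $t_*\in[\tau\ell^2,C\tau\ell^2]$ such that $\|Q^{t_*}(z,\cdot)-P\|_{\mathrm{TV}}\le\tau^{-4}$ whenever $|z|\le3\tau\ell$.*

*Proof.* By (5), $\mathrm{sign}(x)s(x)\le2\lambda$. Hence
$$
p(x)\le Cp(y)\quad\text{if }|x-y|\le2\text{ and either }y\text{ lies between }0\text{ and }x,\text{ or }|y|\le1. \tag{6}
$$

**(a)** The function $\varphi(x-y)\min\{p(x),p(y)\}$ is a product of positive semidefinite kernels, and rejection adds a non-negative multiplication operator. So $Q$ is positive semidefinite (compare Baxendale, 2005). Its Dirichlet form is
$$
\mathcal E(f)=\frac12\iint(f(x)-f(y))^2\,\varphi(x-y)\min\{p(x),p(y)\}\,dx\,dy .
$$
For $f=\tanh$ we have $|f(x+t)-f(x)|\le|\sinh t|\,\mathrm{sech}\,x$, so $\mathcal E(f)\le C/\tau$. The variance of this function tends to $4w(1-w)$. This proves the upper bound on the gap.

For the lower bound we use the discrete Hardy inequality (Miclo, 1999). It states that, for $\pi_i\ge0$, $\gamma_i>0$ and $h_0=0$,
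$$
\sum_{i\ge1}\pi_ih_i^2\le4B\sum_{i\ge1}\gamma_i(h_i-h_{i-1})^2,\qquad B=\sup_{j\ge1}\Big(\sum_{i\ge j}\pi_i\Big)\Big(\sum_{i=1}^j\gamma_i^{-1}\Big).
$$
Let $J_i=[i-\frac12,i+\frac12)$ and $\bar f_i=\int_{J_i}f\,dx$. For $i\ge1$ put
$$
e_i=\int_{J_i}\int_{J_{i-1}}(f(x)-f(y))^2\,dy\;p(x)\,dx,\qquad \gamma_i=p(i+\tfrac12),\qquad\pi_i=P(J_{i+1}).
$$
By (6) and Jensen's inequality,
$$
\sum_{i\ge1}e_i\le C\mathcal E(f),\qquad\int_{J_i}(f-\bar f_{i-1})^2dP\le e_i,\qquad\gamma_i(\bar f_i-\bar f_{i-1})^2\le Ce_i .
$$
The density is $2\cosh(x)/(Z\tau)$ on $[0,L_+]$, is bounded below on $I$, and has a Gaussian tail beyond $I$. It follows that $P([x,\infty))\le C\tau p(x)$ for $x\ge0$, and that $\sum_{i\le j}\gamma_i^{-1}\le C\tau+C\gamma_j^{-1}$. Thus $B\le C\tau$.

Taking $h_i=\bar f_i-\bar f_0$ gives $\int_{1/2}^\infty(f-\bar f_0)^2dP\le C\tau\mathcal E(f)$. The negative half-line is treated in the same way. The cell $J_0$ contributes at most $C\mathcal E(f)$, again by (6) and Jensen's inequality. Therefore $\mathrm{Var}_P(f)\le C\tau\mathcal E(f)$.

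**(b)** Write $Q(z,\cdot)=u\delta_z+G$, where $u$ is the rejection probability at $z$. Applying (6) to proposals towards the origin gives $u\le1-c$. Also $G\le P/p(z)$. Decomposing at the first acceptance,
$$
Q^t(z,\cdot)=u^t\delta_z+\sum_{i=0}^{t-1}u^i\,GQ^{t-1-i}.
$$
The first bound follows from the invariance of $P$. Since $\|dG/dP\|_{L^2(P)}\le p(z)^{-1/2}$, part (a) gives
$$
\|GQ^j-(1-u)P\|_{\mathrm{TV}}\le p(z)^{-1/2}e^{-cj/\tau}.
$$
Summing over $i$, and using $p\le C$, gives the second bound.

**(c)** Let $V(x)=e^{|x|}$. Suppose that $z\ge L_++R$ with $R\ge2$, and consider the contribution of an increment $\xi$ to $QV(z)/V(z)-1$.

- Increments in $[-1,0]$ are always accepted, and contribute a fixed negative amount.
- Positive increments are accepted with probability at most $e^{-R\xi}$, so their contribution tends to zero as $R\to\infty$.
- The only other increments that increase $V$ have $\xi<-2z$. Their contribution also tends to zero.

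The left tail is treated in the same way. Fixing $R$ large gives $QV\le\zeta V+C\tau$ on $\mathbb R$, with a constant $\zeta<1$.

After $C\tau\ell$ steps from $|z|\le3\tau\ell$, the mean of $V$ is therefore at most $C\tau$. The chain then lies in $[-6\ell,6\ell]$ except with probability $C\tau^{-5}$. On that interval $p\ge e^{-C\ell^2}$, so by (b) a further $C\tau\ell^2$ steps suffice. ∎

The next lemma shows that a moderately small KSD forces the correct shape within each well. The use of a coercive Stein test function to obtain tightness follows Gorham and Mackey (2017).

**Lemma 3 (Shape of the Wells).** *Let $\tau\to\infty$ along a sequence. Let $\mu=\mu^{(\tau)}$ be finitely supported probability measures with $D(\mu)\le\ell^{-3/2}$ and $\mu((0,\infty))\to\rho$. Then the restrictions of $\mu$ to $(0,\infty)$ and $(-\infty,0]$, in the coordinates $y=|x|-L_\pm$, converge weakly to $\rho q_+$ and $(1-\rho)q_-$ respectively.*

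*Proof.* **Tightness:** Let $\Delta(x)$ be the distance from $x$ to $\{-L_-,0,L_+\}$, and let
$$
g(x)=\frac{\ell^2\,x\,(L_+-x)(L_-+x)}{(\ell^2+x^2)^2}.
$$
Recall that $L_\pm=\ell+O(1)$. Substituting $x=\ell u$ shows that $|g'|\le C$ and, by (3), that $\|g\|\le C\ell^{3/2}$.

Where $\Delta\le2$, both $g$ and $s$ are bounded by $C$. Where $\Delta>2$, they have the same sign, and there are two cases.

- If $|x|\le3\ell$, then $|s|\ge1/2$ and $|g|\ge c\Delta$.
- If $|x|>3\ell$, then $|s|\ge|x|/2$ and $|g|\ge c\ell^2/|x|$.

Thus $\mathcal Ag\ge c\min(\Delta,\ell)-C$ everywhere. Since $\mu\mathcal Ag\le\|g\|D(\mu)\le C$, we obtain $\mu(\Delta>R)\le C/R$ for all $R\le\ell$.

Pass to a subsequence along which the images of $\mu$ under $x\mapsto x-L_+$, $x\mapsto x$ and $x\mapsto-x-L_-$ converge vaguely, to $\nu_+$, $\nu_0$ and $\nu_-$. By the last estimate, their masses sum to one.

**Identification:** Put $\sigma_0=\tanh$, and let $(\nu,\sigma)$ be any of the three pairs $(\nu_\pm,\sigma_\pm)$ and $(\nu_0,\sigma_0)$. By (3), the real and imaginary parts of $h(y)=e^{-y^2+i\omega y}$ lie in $\mathcal K$. Translation and reflection preserve their norms.

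In the corresponding coordinate, the score converges locally uniformly to $\sigma$ and is bounded by $C(1+|y|)$. Since $D(\mu)\to0$, we obtain $\int(h'+\sigma h)\,d\nu=0$ for every $\omega$. By uniqueness of the Fourier transform, $\tilde\nu=e^{-y^2}\nu$ satisfies $\tilde\nu'=(\sigma-2y)\tilde\nu$ as a distribution. Equivalently, $\nu'=\sigma\nu$.

Hence $\nu_\pm$ is a multiple of $q_\pm$, and $\nu_0$ is a multiple of $\cosh$. As $\nu_0$ is finite, it vanishes. The masses of $\nu_+$ and $\nu_-$ are at most $\rho$ and $1-\rho$, and they sum to one. Both bounds are therefore attained, and the convergence is weak. ∎

Since $\rho$ ranges over a compact interval, a subsequence argument makes the consequences of Lemma 3 uniform over all finitely supported $\mu$ with $D(\mu)\le\ell^{-3/2}$.

*Proof of Theorem 2.* **(a)** The relaxation time is given by Lemma 2(a). That lemma also bounds by $C\tau/n$ the variance of the average of an indicator over $n$ stationary steps.

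We may assume $n\ge\tau$. At the stated starting points, $p\ge c$. By Lemma 2(b), the chain can be coupled to a stationary chain from time $\lceil\sqrt{n\tau}\rceil$ onwards, except with probability $Ce^{-c\sqrt{n/\tau}}$. The initial segment, the failure of the coupling and the stationary fluctuation each contribute at most $C\sqrt{\tau/n}$. Finally, $P((0,\infty))=w+o(1)$.

**(b)** If $D(\mu_n)>\ell^{-3/2}$, the first claim is trivial. Otherwise take $g=\tau\,\mathrm{sech}$, for which (3) gives $\|g\|\le C\tau$. By (5),
$$
\mathcal Ag(x)=\tau\,\mathrm{sech}(x)\,(s(x)-\tanh x).
$$
This vanishes on the barrier. In the coordinates $y=|x|-L_\pm$, it converges uniformly to the bounded continuous functions
$$
h_\pm(y)=\pm\frac{2e^{-y}(\sigma_\pm(y)-1)}{w_\pm c_\pm}.
$$
Because $e^{-y}(\sigma_\pm-1)q_\pm=(e^{-y}q_\pm)'$, we have $\int h_\pm q_\pm=\mp2/w_\pm$. Lemma 3 now gives
$$
\mu_n\mathcal Ag=\frac{2(w-\rho_n)}{w(1-w)}+o(1).
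$$
The left side is at most $C\tau D(\mu_n)$ in absolute value, which proves the first claim.

For the second claim, let $H$ be the distribution function of $P$, and take $x_i=H^{-1}((i-\frac12)/n)$. The empirical distribution function differs from $H$ by at most $\min\{1/n,H,1-H\}$. Integration by parts, (2) and the Gaussian tails give
$$
D(\mu_n)\le C\int(1+|s|)\min\{1/n,H,1-H\}\,dx\le\frac{C(\ell+\log n)}n .\qquad∎
$$

### A.4 Proof of Theorem 3

Let $\mathcal F_j$ denote the history up to iteration $j$, including any auxiliary randomness. We use two properties of a selection procedure, each required for all $j\ge2$.

- **(R1)** There are $Z_{j,1},\dots,Z_{j,r}$, independent with law $P$ given $\mathcal F_{j-1}$, such that $v_j\le\min_lF_j(Z_{j,l})$.
- **(R2)** $v_j\le1+\min_EF_j$.

`IID` satisfies (R1) with $r=m$. `GLOBAL` satisfies both properties, with any $r$.

Under (R1), $\mathbb E[v_j\mid\mathcal F_{j-1}]\le PF_j=P\kappa\le C$. Hence $a_j+C(n-j)$, for $j\le n$, is a non-negative supermartingale. Since $a_1\le C$,
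$$
\mathbb Ea_n\le Cn,\qquad\mathbb P\big(\max_{j\le n}a_j>t\big)\le Cn/t. \tag{7}
$$

**Lemma 4 (Reduction of Long Chains).** *Fix $r\ge2$. Let $m\ge\tau\ell^4$ and $n\le\tau^2\ell$. With probability $1-o(1)$, the first $n$ points of `CHAIN` coincide with those of a procedure that satisfies (R1) and (R2).*

*Proof.* Condition on $\mathcal F_{j-1}$, and suppose that
$$
\max_{i<j}\|S_i\|\le\tau\ell. \tag{8}
$$
Then $|s(x_i)|\le\|\Phi(x_i)\|\le2\tau\ell$ for all $i<j$, so $|z_j|\le3\tau\ell$. By (2), $|F_j'|\le C\tau\ell$ on $E$. Hence $F_j\le1+\min_EF_j$ on an interval $U\subset E$ of length $|U|=c/(\tau\ell)$.

Take $B=\lceil6\ell\rceil$ consecutive blocks of the chain, each of $2t_*$ steps. They fit because $2t_*B\le C\tau\ell^3<m$. Apply Lemma 2(c) to the first half of each block in turn. A stationary run ends outside $[-3\tau\ell,3\tau\ell]$ with probability less than $\tau^{-4}$. The second halves can therefore be coupled with $B$ independent stationary runs, with total failure probability at most $2B\tau^{-4}$. Let $Z_{j,1},\dots,Z_{j,r}$ be the initial states of the first $r$ runs.

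By Lemma 2(a) and Chebyshev's inequality, a stationary run takes at least $t_*P(E)/2$ of its steps from $E$, except with probability $O(\ell^{-2})$. Each step from $E$ enters $U$ with probability at least $c|U|$. By the strong Markov property, the run misses $U$ with probability at most
$$
O(\ell^{-2})+\exp(-c|U|t_*)\le\tfrac12 .
$$
Thus, except with conditional probability $2B\tau^{-4}+2^{-B}=O(\ell\tau^{-4})$, the chain visits $U$ and all the $Z_{j,l}$.

Now follow `CHAIN` until either (8) or this visiting event first fails, and use global search from that iteration onwards. Draw fresh $Z_{j,l}$ at any iteration where they have not been defined. This procedure satisfies (R1) and (R2). By (7), the probability that it switches by time $n$ is at most
$$
\frac{Cn}{(\tau\ell)^2}+O(n\ell\tau^{-4})=o(1).\qquad∎
$$

The next lemma replaces the bound $v_j\le2b$ in Theorem 1. With few candidates, an individual cost can be large, but the average absolute cost remains controlled.

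**Lemma 5 (Small Costs).** *Suppose that (R1) holds with $r\ge2$ and $r\bar w^{\,r-1}\le1/4$. There is $c>0$, independent of $r$, such that for $\ell^4\le n\le c\tau^2$,*
$$
\frac1n\sum_{j=1}^n\mathbb E|v_j|\le48\,(1+\lambda^2\bar w^{\,r}).
$$

*Proof.* Let $X,X'$ be independent and identically distributed, with mean at most $b$, where $b\ge0$. Put $\pi=\mathbb P(X\ge0)$. Pointwise,
$$
(X\wedge X')^+\le X^+\,\mathbb I[X'\ge0],\qquad(X\wedge X')^-\ge X^-+(X')^-\,\mathbb I[X\ge0].
$$
Take expectations, and use $\mathbb EX^+\le b+\mathbb EX^-$ and $\pi/(1+\pi)\le1/2$. This gives
$$
\mathbb E(X\wedge X')^+\le b+\tfrac12\,\mathbb E(X\wedge X')^-. \tag{9}
$$

Fix $j\ge2$ and condition on $\mathcal F_{j-1}$. Put
$$
W=\min_lF_j(Z_{j,l}),\qquad b_\pm=P_\pm\kappa+2\|S_{j-1}\|D(P_\pm),
$$
so that $P_\pm F_j\le b_\pm$. Generate each $Z_{j,l}$ by first choosing a component $P_+$ or $P_-$. Let $N$ be the number drawn from $P_-$. Given these labels, there are three cases.

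- If $N\ge2$, apply (9) to two draws from $P_-$. The conditional mean of $W^+$ is at most $b_-$ plus half that of $W^-$.
- If $N=0$, the same bound holds with $b_+$ in place of $b_-$.
- If $N=1$, the conditional mean of $W^+$ is at most $P_-F_j^+\le b_-+P_-F_j^-$.

We have $\mathbb P(N=1)=r\bar w^{\,r-1}(1-\bar w)\le(1-\bar w)/4$, and $\mathbb EW^-\ge(1-\bar w)P_-F_j^-$. Combining the cases gives
$$
\mathbb EW^+\le b_-+\bar w^{\,r}b_++\tfrac34\,\mathbb EW^- .
$$

Now remove the conditioning. By (7) and Lemma 1(b), for small $c$ we have $\mathbb Eb_-\le5$ and $\mathbb Eb_+\le6\lambda^2$. Since $v_j\le W$,
$$
\mathbb Ev_j^+\le5+6\lambda^2\bar w^{\,r}+\tfrac34\,\mathbb Ev_j^- .
$$
Finally, $\sum_jv_j=a_n\ge0$ implies $\sum_jv_j^-\le\sum_jv_j^+$. Summing over $j$ and absorbing the last term yields
$$
\sum_{j=1}^n\mathbb E|v_j|\le2\sum_{j=1}^n\mathbb Ev_j^+\le8v_1+8n\,(5+6\lambda^2\bar w^{\,r}).
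$$
The claim follows because $v_1\le C\le n$. ∎

*Proof of Theorem 3.* By Lemma 4 we may replace `CHAIN` by a procedure satisfying (R1) and (R2), with a fixed $r$ chosen below. This changes $\mathbb E\rho_n$ and $\mathbb E|\rho_n-w|$ by $o(1)$. Part (b) then follows from Theorem 2(b), since (7) gives $\mathbb ED(\mu_n)\le C/\sqrt n$.

For part (a), put $K_0=\lceil16/\eta\rceil$ and take $\lambda$ so large that
$$
\lambda\ge64K_0^2,\qquad e^{(1-\lambda)/2}+240(1+K_0)\lambda^{-2}\le\eta/16. \tag{10}
$$
Let $T=(-\infty,-L_--\sqrt\lambda)\cup(L_++\sqrt\lambda,\infty)$, and fix an integer $1\le K\le K_0$. Call a pair $2\le i<j\le n$ a *collision* if
$$
j-i\le K,\qquad x_i,x_j\in E,\qquad x_l\notin I\cup T\ \text{ for }i<l<j.
$$
Let $\mathcal C$ be the number of collisions. Each index is the left end of at most one collision, and the right end of at most one.

**Lower bound on $\mathcal C$:** List the visits to $I$ in time order. At least $2n\mu_n(E)-n\mu_n(I)-1$ adjacent pairs in this list have both points in $E$. The time intervals between adjacent visits are disjoint. So at most $n/K$ of them are longer than $K$, and at most $n\mu_n(T)$ contain a visit to $T$. At most one begins at time $1$. Hence
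$$
\mathcal C/n\ge2\mu_n(E)-\mu_n(I)-\mu_n(T)-1/K-2/n .
$$

By (7), $D(\mu_n)\le\ell^{-3/2}$ except with probability at most $C\ell^3/n=o(1)$. When this inequality holds, Lemma 3 and the Gaussian tails of $q_\pm$ give
$$
\mu_n(E)\ge\tfrac58\rho_n-o(1),\qquad\mu_n(T)\le e^{(1-\lambda)/2}+o(1).
$$
Since $\mu_n(I)\le\rho_n$, we conclude that
$$
\mathbb E\,\mathcal C/n\ge\tfrac14\,\mathbb E\rho_n-1/K-e^{(1-\lambda)/2}-o(1). \tag{11}
$$

**Upper bound on $\mathcal C$:** By (5), $\kappa\le2\lambda$ outside $I\cup T$, and $\kappa\le2\lambda^2$ on $E$. Thus $|k_0(x,y)|\le2\lambda^{3/2}$ for $x\notin I\cup T$ and $y\in E$. For a collision $(i,j)$, Lemma 1(c) and (10) give
$$
v_j-F_i(x_j)=2\sum_{l=i}^{j-1}k_0(x_l,x_j)\ge\lambda^2-4K\lambda^{3/2}\ge\lambda^2/2 .
$$
So either $v_j\ge\lambda^2/4$ or $F_i(x_j)\le-\lambda^2/4$. At most $4\lambda^{-2}\sum_jv_j^+$ collisions are of the first kind.

Under (R2), a collision of the second kind has $v_i\le1-\lambda^2/4\le-\lambda^2/5$. There are at most $5\lambda^{-2}\sum_iv_i^-$ of these.

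For `IID`, put $\pi_i=\mathbb P(v_i\le-\lambda^2/4\mid\mathcal F_{i-1})$. The candidates at time $j>i$ are independent of $\mathcal F_i$, and have the same law as those at time $i$. Therefore
$$
\mathbb P\big(\min_lF_i(Z_{j,l})\le-\lambda^2/4\,\big|\,\mathcal F_i\big)=\pi_i .
$$
Also $\mathbb P(x_i\in E\mid\mathcal F_{i-1})\le\theta:=\min(1,mw)$, since $P(E)\le w$ for large $\tau$. There are at most $K$ choices of $j$ for each $i$. The expected number of collisions of the second kind is thus at most
$$
K\theta\sum_{i=2}^n\mathbb E\pi_i\le4K\theta\lambda^{-2}\sum_{i=2}^n\mathbb Ev_i^- .
$$
Setting $\theta=0$ for the other two searches, we have in all cases
$$
\mathbb E\,\mathcal C\le5(1+K\theta)\lambda^{-2}\sum_{j=1}^n\mathbb E|v_j|. \tag{12}
$$

**Overall bound:** Provided that $r\bar w^{\,r-1}\le1/4$, Lemma 5 and (10)–(12) give
$$
\mathbb E\rho_n\le\frac4K+\frac\eta4+960\,(1+K\theta)\,\bar w^{\,r}+o(1). \tag{13}
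$$

For `GLOBAL` and `CHAIN`, take $K=K_0$, and fix $r$ with $rw^{r-1}<1/4$ and $960w^r<\eta/4$. Then (13) is at most $3\eta/4+o(1)$.

For `IID`, take $r=m$ and put $\delta=(mw^{m+1})^{1/2}$. If $mw^{m-1}>1/5$, then $w\ge1/10$ and $\delta\ge1/23$, so the claim is trivial for $A\ge23$.

Suppose instead that $mw^{m-1}\le1/5$. Since $\bar w\to w<1$, both $\bar w^{\,m}-w^m$ and $m\bar w^{\,m-1}-mw^{m-1}$ tend to zero uniformly in $m$. So (13) applies. Take $K=\min(K_0,\lceil1/\delta\rceil)$. Then
$$
4/K\le\eta/4+4\delta,\qquad w^m\le\delta,\qquad K\theta w^m\le2\delta .
$$
Thus (13) is at most $\eta/2+2884\,\delta+o(1)$, and the theorem holds with $A=2884$. ∎

### A.5 Proof of Theorem 4

For the modified target, the proofs of Lemma 1(b) and Lemma 2(a,b) are unchanged, with exponential tails in place of Gaussian ones. The bounds $|s'|\le C$ and $p\le C\cosh/\tau$ also still hold. In addition,
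$$
\kappa\le1+(2\lambda+1)^2\ \text{ on }I,\qquad\kappa\le5\ \text{ outside }I.
$$
By (1) and (2), both $\kappa$ and $\Phi$ are now $C$-Lipschitz on $\mathbb R$.

**A measure on the initial points:** Put $n_0=\lceil\tau\ell^2\rceil$. Among $n_0+1$ points on the line, the distances to nearest neighbours sum to at most twice the range. For independent draws from $P$, the expected range is at most $C\ell$. By exchangeability and $P_+\le CP$,
$$
\mathbb E\int\min_{i\le n_0}|y-x_i|\,dP_+(y)\le\frac{C\ell}{n_0}\le\frac C{\tau\ell}.
$$
Also $\mathbb Ea_{n_0}=n_0P\kappa$. With probability $1-o(1)$, the integral is therefore at most $1/\tau$ and $a_{n_0}\le\tau\ell^{5/2}$. We work on this event until the final step.

Let $\nu$ be the image of $P_+$ under the map to the nearest of $x_1,\dots,x_{n_0}$. Lemma 1(b) and the Lipschitz bounds give
$$
D(\nu)\le C/\tau,\qquad\nu\kappa\ge\tfrac53\lambda^2 .
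$$

**Restarts in the peak:** We have $\|S_{j-1}-\Phi(z)\|^2=a_{j-1}-(F_j-2\kappa)(z)$. So `INFL` minimises $F_j-2\kappa$ over the existing points, which include the support of $\nu$. Since $z_j$ is itself a candidate, for $j>n_0$ we have
$$
v_j\le F_j(z_j)\le2\kappa(z_j)+\nu(F_j-2\kappa)\le2\kappa(z_j)-\tfrac53\lambda^2+C\sqrt{a_{j-1}}/\tau .
$$
As $\kappa$ is bounded, induction shows that, for small $c$ and all $n_0<j\le c\tau^2$, the last term is at most $1$ and $a_j\le a_{n_0}+Cj$.

Let $N$ be the number of $j\in(n_0,n]$ with $z_j\in I$. Summing the preceding inequality gives
$$
0\le a_n\le a_{n_0}+2\big(1+(2\lambda+1)^2\big)N-\big(\tfrac53\lambda^2-11\big)(n-n_0).
$$
For $n\ge\tau\ell^3$, both $n_0$ and $a_{n_0}$ are $o(n)$. Since $\lambda\ge10$,
$$
\frac Nn\ge\frac{\frac53\lambda^2-11}{8\lambda^2+8\lambda+4}-o(1)\ge0.17-o(1).
$$

**Crossings of the barrier:** Let $\xi\sim\mathcal N(0,1)$, and start a chain at $z\in I$, where $p(z)\ge c$. By Lemma 2(b), any given step moves from $(0,\infty)$ to $(-\infty,0]$ with probability at most
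$$
\mathbb P(\xi\ge L_+)+C\int_0^\infty p(y)\,\mathbb P(\xi\ge y)\,dy\le C/\tau .
$$
A chain of length $m\le\tau/\ell$ therefore stays positive except with probability $C/\ell$. The expected number of $j\in(n_0,n]$ with $z_j\in I$ and $x_j\le0$ is thus $o(n)$. It follows that $\mathbb E\rho_n\ge0.17-o(1)$, which exceeds $1/6$ for large $\tau$. ∎
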